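# Explained variance with corrupted measurements: a threshold at one quarter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods for missing or multiplicatively corrupted data divide the sample covariance matrix entrywise by the second moment matrix $M$ of the noise. Their guarantees are stated in terms of the smallest entry $m$ of $M$. We ask whether $m$ alone can control the error when the noise is dependent across variables, and show that it can exactly when $m>1/4$. In that case division by $M$ increases operator norms by at most the factor $1/(2m-\sqrt m)$, which is best possible. The variance of any unit linear combination of a sub-Gaussian vector can then be estimated at rate $n^{-1/2}$ in every dimension. For $m\le 1/4$ no estimator has this property. For $m<1/4$ the minimax error grows like a power of the dimension, with an exponent that tends to $1/2$ as $m\to0$. The same threshold governs root-$n$ estimation of the explained variance in sparse Principal Component Analysis.

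## 1 Introduction

### 1.1 Background and Motivation

Variables often go missing together. A laboratory measures one panel of markers on a whole batch of samples. A split questionnaire hands each respondent one of a few booklets (Raghunathan and Grizzle, 1995). There may then be no complete record at all. The usual safeguard is to have every pair of variables recorded together in a fixed fraction of the cases.

Elsener and van de Geer (2018) treat sparse Principal Component Analysis (PCA) in a model that covers such data. One observes $n$ independent copies of $Y=X\odot U$, where $X\in\mathbb R^p$ is centered and sub-Gaussian with covariance matrix $\Sigma_0$, and the noise $U$ is independent of $X$. Following Loh and Wainwright (2012), they work with the unbiased estimator

$$\tilde\Sigma=\Big(\frac1n\sum_{i=1}^nY^{(i)}Y^{(i)\top}\Big)\div M,\qquad M=\mathbb E\,UU^\top. \tag{1.1}$$

Here $\odot$ and $\div$ act entrywise. The noise enters their bounds through $m=\min_{j,k}M_{jk}$, by way of the inequality $|v^\top(A\div M)v|\le|v^\top Av|/m$.

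This inequality is not valid. For two independent Bernoulli$(\delta)$ coordinates with $\delta<1$, $v=(1,1)^\top$ and $A=(1,-1)^\top(1,-1)$, only the right-hand side vanishes. Under independence the defect is minor, since the matrix $(1/M_{jk})$ is then a rank-one matrix plus a diagonal one. Under dependence it leads to a question about the problem itself.

*If all entries of $M$ are at least $m$, can a variance $v^\top\Sigma_0v$ be estimated with error $C(m)/\sqrt n$, whatever the dimension?*

The answer is yes for each entry of $\Sigma_0$. It is also yes for Gaussian data with missing entries. Our main result is that, for sub-Gaussian data and $U\in[0,1]^p$, the answer is yes if and only if $m>1/4$. The worst-case minimax error $R$ satisfies

$$
\begin{aligned}
&R\lesssim\frac{1}{(2m-\sqrt m)\sqrt n}&&\text{if } m>1/4,\\
1\wedge\frac{\log\log p}{\sqrt n}\lesssim\;&R\lesssim\frac{\log p}{\sqrt n}&&\text{if } m=1/4,\\
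1\wedge\frac{p^{a(m)}}{\sqrt n}\lesssim\;&R\lesssim\frac{p^{b(m)}\log p}{m\sqrt n}&&\text{if } m<1/4,
\end{aligned}
$$

for large $p$. Both exponents are positive. They tend to $0$ as $m\uparrow1/4$ and to $1/2$ as $m\downarrow0$. Thus for every $\gamma>0$ there is a constant $m>0$ for which estimating a single variance to constant accuracy can require $p^{1-\gamma}$ observations.

The upper bounds are attained by (1.1). The lower bounds hold for all estimators, and they come from an ordinary design. For $m<1/4$ it has $O(\log p)$ booklets, each containing every variable independently with probability $\delta<1/2$. The quantity that is hard to estimate is the variance of the total score.

### 1.2 Related literature

Independent missingness is studied in Loh and Wainwright (2012) and Lounici (2014). Under general dependence, Park, Wang and Lim (2021) bound the entries of $\tilde\Sigma-\Sigma_0$. Pavez and Ortega (2021) bound its operator norm in terms of the effective rank. For one quadratic form in $p$ variables, these results lose a factor of at least $\sqrt p$ in general. Cai and Zhang (2016, Lemma 2.1) obtain complete-data concentration with the smallest pairwise sample size in place of $n$. They assume that $X$ is a linear image of a vector with independent coordinates. Our results show that, for a single quadratic form, this assumption can be relaxed to sub-Gaussianity precisely above the threshold.

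Efficiency bounds for non-monotone missingness are given by Berrett (2024) and Xu et al. (2025), whose theory uses complete cases. With complete data, Janková and van de Geer (2018) construct confidence intervals of length $O(n^{-1/2})$ for the largest eigenvalue and for single loadings in sparse PCA. Elsener and van de Geer (2018, Section 6) suggest extending these to missing data. We show that no such extension can cover all mechanisms with a given $m\le1/4$.

Our deterministic problem is an instance of norm-controlled inversion (Nikolski, 1999; Ohrysko and Wasilewski, 2018; Ohrysko, 2026). There one bounds the norm of $1/f$ in a Fourier-type algebra, given $\|f\|\le1$ and $|f|\ge m$. The critical value of $m$ in the Wiener algebra is at least $1/2$. The special form of $M$ is what allows us to reach $1/4$.

Several of our tools are classical. These are the factorization of Schur multipliers (see Davidson and Donsig, 2007), the tensor expansion of the exponential kernel, and the two-point method and cosine prior (see Tsybakov, 2009). Our lower bound uses the biased Fourier basis with alternating signs, as in spectral proofs for intersecting families (Friedgut, 2008).

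### 1.3 Organization of the paper

Section 2 introduces the model and the estimators. Section 3 contains the results on matrices. Section 4 applies them to variances of linear combinations and to sparse PCA. Section 5 lists what remains open. The proofs are in the appendix.

## 2 Methodology

We write $\|A\|$ for the operator norm and $A_S$ for the principal submatrix on $S$. The norms $\|A\|_1$ and $\|A\|_\infty$ are entrywise. We set $\|A\|_{(s)}=\max_{|S|\le s}\|A_S\|$ and $\Delta=\tilde\Sigma-\Sigma_0$. The letters $c$ and $C$ denote positive universal constants. The Orlicz norms refer to $\psi_q(x)=\exp(x^q)-1$.

**Assumption 1.**

i) The law of $X$ belongs to the class $\mathcal P_p$ of centered laws on $\mathbb R^p$ with $\|w^\top X\|_{\psi_2}\le3\|w\|_2$ for all $w$.

ii) The vector $U$ is independent of $X$. Its law $Q$ belongs to the class $\mathcal Q_p(m)$ of laws on $[0,1]^p$ with $M_{jk}\ge m$ for all $j,k$, where $0<m<1$.

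Missing data correspond to $U\in\{0,1\}^p$. An estimator may use $Q$ and all pairs $(Y^{(i)},U^{(i)})$, although our upper bounds only use $\tilde\Sigma$. We study

$$R_{n,p}(m)=\sup_{Q\in\mathcal Q_p(m)}\ \sup_{\|v\|_2=1}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P_p}\mathbb E\,|\hat\theta-v^\top\Sigma_0v|.$$

Let $\Lambda_1\ge\Lambda_2$ be the two largest eigenvalues of $\Sigma_0$. Let $u_1$ be a leading unit eigenvector and $\beta^0=\Lambda_1^{1/2}u_1$ the vector of loadings. The class $\mathcal P_{p,s}\subset\mathcal P_p$ consists of the laws with $\Lambda_1-\Lambda_2\ge1/2$ and $\|u_1\|_0\le s$. We estimate the explained variance $\Lambda_1$ by

$$\hat\Lambda=\max\{u^\top\tilde\Sigma u:\|u\|_2=1,\ \|u\|_0\le s\}\qquad\text{or}\qquad\hat\Lambda_{\rm SDP}=\operatorname{trace}(\tilde\Sigma\hat F).$$

Here $\hat F$ maximizes $\operatorname{trace}(\tilde\Sigma F)-\mu\|F\|_1$ over $0\preceq F\preceq I$ with $\operatorname{trace}F=1$ (d'Aspremont et al., 2007; Vu et al., 2013). The second estimator gives the scale of the initial estimator in Elsener and van de Geer (2018).

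Our bounds involve the following two functions.

| | Lower bound $K_p(m)$ | Upper bound $\Gamma_p(m)$ |
|---|---|---|
| $m>1/4$ | $\log\dfrac{\sqrt m}{2\sqrt m-1}$ | $\dfrac1{2m-\sqrt m}$ |
| $m=1/4$ | $\log\log p$ | $4\log(ep)$ |
| $m<1/4$ | $p^{a(m)}$ | $m^{-1}p^{b(m)}\log(ep)$ |

The upper exponent is

$$b(m)=\frac{1-2\sqrt m}{2-2\sqrt m}\quad\text{for } \tfrac1{16}\le m\le\tfrac14,\qquad b(m)=\frac1{2+16m}\quad\text{for } m<\tfrac1{16}.$$

The lower exponent $a(m)>0$ is given explicitly in (A.5). Both tend to $1/2$ as $m\downarrow0$. As $y=1/4-m\downarrow0$, we have $a(m)\asymp y/\log(1/y)$ and $b(m)\asymp y$.

## 3 Deterministic results

### 3.1 Division by $M$

All upper bounds rest on a factorization.

**Lemma 3.1.** *Let $Q\in\mathcal Q_p(m)$. There are vectors $\phi_j,\phi'_j$ in a Euclidean space such that*

$$1/M_{jk}=\langle\phi_j,\phi'_k\rangle,\qquad\|\phi_j\|^2,\ \|\phi'_j\|^2\le\Gamma_p(m)\qquad\text{for all } j,k.$$

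*If $m>1/4$, there is also such a factorization with the bound $1/((2\sqrt m-1)M_{jj})$ in place of $\Gamma_p(m)$.*

The idea is to expand $1/M_{jk}$ around a well chosen convex combination of $U_1,\dots,U_p$. This yields the exact cost of the bias correction, and a comparison between a matrix and its observable submatrices.

**Theorem 3.1.** *Let $m>1/4$ and $Q\in\mathcal Q_p(m)$. Every $A\in\mathbb R^{p\times p}$ satisfies*

$$\|A\div M\|\le\frac{\|A\|}{2m-\sqrt m}\qquad\text{and}\qquad\|A\|\le\frac{\max_S\|A_S\|}{2\sqrt m-1},$$

*where $S$ ranges over the values that $\{j:U_j\ne0\}$ takes with positive probability. Among constants independent of $p$, both are best possible, even for binary $U$ and symmetric $A$. For $m\le1/4$, neither inequality holds with any constant independent of $p$.*

**Remark 1.** A condition on the marginals is also sufficient. If $\mathbb EU_j\ge\delta>1/2$ for all $j$, the first assertion of Lemma 3.1 holds with the bound $1/(\delta(2\delta-1))$, whatever the dependence.

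### 3.2 Matrices hidden by the missingness

A large factor in Theorem 3.1 would not by itself rule out a better estimator. For that we need a large matrix whose observable submatrices extend to *jointly* bounded matrices. A *design* is a list of sets $S_1,\dots,S_N\subset\{1,\dots,p\}$. We identify it with the law of the indicator vector of $S_l$ for uniformly random $l$.

**Theorem 3.2.** *For $0<m<1$ and $p\ge p_0(m)$ there are a design in $\mathcal Q_p(m)$ and symmetric $p\times p$ matrices $A,B_1,\dots,B_N$ such that*

i) *$A_{S_l}=(B_l)_{S_l}$ for every $l$;*

ii) *$\|\sum_l\tau_lB_l\|\le1$ for every $\tau\in[-1,1]^N$;*

iii) *the vector $v=p^{-1/2}(1,\dots,1)^\top$ satisfies $v^\top Av\ge\|A\|/3$ and $v^\top Av\ge cK_p(m)$.*

*For fixed $m<1/4$ one can take $N=O(\log p)$.*

The proof includes each variable in each set independently with a suitable probability $\delta$. Such a design has the stated properties with probability tending to one.

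### 3.3 The largest eigenvalue

The next lemma uses the standard curvature argument for sparse PCA (see Vu et al., 2013). It reduces both estimators of $\Lambda_1$ to a single quadratic form.

**Lemma 3.2.** *Suppose that $\Lambda_1-\Lambda_2\ge1/2$, $\|u_1\|_0\le s$ and $\mu\ge2\|\Delta\|_\infty$. Then*

$$|\hat\Lambda-\Lambda_1-u_1^\top\Delta u_1|\le4\|\Delta\|_{(2s)}^2,\qquad|\hat\Lambda_{\rm SDP}-\Lambda_1-u_1^\top\Delta u_1|\le16s^2\mu^2.$$

## 4 Applications

### 4.1 The variance of a linear combination

We first bound the random part.

**Lemma 4.1.** *Let Assumption 1 hold, let $v$ be a unit vector with $\|v\|_0\le s$, and let $t>0$. With probability at least $1-2e^{-t}$,*

$$|v^\top\Delta v|\le C\,\Gamma_s(m)\Big(\sqrt{\frac tn}+\frac tn\Big).$$

*The same holds for $\|\Delta\|_{(s)}$, with $t+s\log(ep)$ in place of $t$ on the right-hand side.*

For $m>1/4$ these are the complete-data bounds up to a factor depending only on $m$. In the other direction, a hidden matrix gives two laws that cannot be told apart.

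**Lemma 4.2.** *Suppose that a design and symmetric matrices $A\ne0,B_1,\dots,B_N$ satisfy i) and ii) of Theorem 3.2. Let $I\preceq\Sigma_*\preceq2I$ and*

$$t=\min\Big\{\frac1{\|A\|},\frac1{\pi\sqrt n}\Big\}.$$

*There are $P_0,P_1\in\mathcal P_p$, with covariance matrices $\Sigma_*$ and $\Sigma_*+tA/4$, for which the laws of the $n$ observations are at total variation distance at most $1/2$. Consequently, for every real parameter $\theta$ and every estimator $\hat\theta$,*

$$\max_{i=0,1}\mathbb E_{P_i}|\hat\theta-\theta(P_i)|\ge\tfrac14|\theta(P_0)-\theta(P_1)|.$$

Combining these lemmas with Theorem 3.2 gives our main result.

**Theorem 4.1.** *For $0<m<1$, $n\ge1$ and $p\ge p_0(m)$,*

$$c\min\Big\{1,\frac{K_p(m)}{\sqrt n}\Big\}\le R_{n,p}(m)\le C\,\frac{\Gamma_p(m)}{\sqrt n}.$$

*The upper bound holds for all $p$ and is achieved by $v^\top\tilde\Sigma v$. In particular, $\sup_pR_{n,p}(m)=O(n^{-1/2})$ if $m>1/4$, while $\sup_pR_{n,p}(m)\ge c$ for every $n$ if $m\le1/4$.*

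**Remark 2.** There is no threshold for Gaussian data with missing entries. Put $n_{jk}=\sum_iU^{(i)}_jU^{(i)}_k$ and $G_i=(v_jv_kU^{(i)}_jU^{(i)}_k/n_{jk})_{j,k}$. Given masks with all $n_{jk}>0$, the estimator $\sum_iY^{(i)\top}G_iY^{(i)}$ is unbiased. Its variance is at most

$$2\|\Sigma_0\|^2\sum_i\|G_i\|_F^2\le2\|\Sigma_0\|^2/\min_{j,k}n_{jk}.$$

A mild departure from normality is enough to lose this property. The laws in Lemma 4.2 are mixtures of centered Gaussians whose covariance matrices all lie between $I/2$ and $5I/2$.

### 4.2 Sparse PCA

For the explained variance, the sparsity takes the place of the dimension.

**Theorem 4.2.**

i) *Let $P\in\mathcal P_{p,s}$, $Q\in\mathcal Q_p(m)$ and $n\ge s\log(ep)$. Then*

$$\mathbb E|\hat\Lambda-\Lambda_1|\le C\Big(\frac{\Gamma_s(m)}{\sqrt n}+\frac{\Gamma_s(m)^2s\log(ep)}n\Big).$$

*Let $\mu=C_0m^{-1}\sqrt{\log(ep)/n}$ for a large universal constant $C_0$, and let $0<t\le n$. With probability at least $1-1/p-2e^{-t}$,*

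$$|\hat\Lambda_{\rm SDP}-\Lambda_1|\le C\Big(\Gamma_s(m)\sqrt{\frac tn}+\frac{s^2\log(ep)}{m^2n}\Big).$$

ii) *Let $p\ge s\ge p_0(m)+1$. There is a design in $\mathcal Q_p(m)$ such that, for all $n$ and for each of the parameters $\theta=\Lambda_1$ and $\theta=|\beta^0_1|$,*

$$\inf_{\hat\theta}\sup_{P\in\mathcal P_{p,s}}\mathbb E|\hat\theta-\theta|\ge c\min\Big\{1,\frac{K_{s-1}(m)}{\sqrt n}\Big\}.$$

*The same bound holds for the maximal expected length of any interval for $\theta$ with coverage at least $0.9$ over $\mathcal P_{p,s}$.*

The two parts give the following corollary.

**Corollary 4.1.** *Fix $m$, and let $s\to\infty$ with $s\le p$ and $s\log p=O(\sqrt n)$. The explained variance can be estimated at rate $n^{-1/2}$, uniformly over $\mathcal P_{p,s}$ and $\mathcal Q_p(m)$, if and only if $m>1/4$.*

## 5 Discussion

We have determined when the smallest entry of $M$ measures the cost of dependent corruption. The result has a simple reading for the design of a study. If each variable is recorded in a fixed fraction of the cases exceeding one half, every design gives dimension-free estimates of variances. Below one half, a random design with logarithmically many booklets can lose a power of the dimension, although it observes every pair about as often as independent sampling would.

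The location of the threshold and the constants in Theorem 3.1 are exact. We have not determined the exact exponent for a given $m<1/4$. Nor have we determined how fast the statistical constant diverges as $m\downarrow1/4$: its order lies between $\log(1/(m-1/4))$ and $1/(m-1/4)$. The dimensions $p_0(m)$ from our proof are very large. Finally, our lower bounds concern scalar parameters and do not contradict the usual $\ell_2$ rate for the whole vector $\beta^0$.

## A Proofs

### A.1 Proof of Lemma 3.1 and Remark 1

We regard $U_1,\dots,U_p$ as elements of $L^2(Q)$, so that $M_{jk}=\langle U_j,U_k\rangle$. Take any $W\in L^2(Q)$ and put

$$r=\|W\|,\qquad g_j=4\langle U_j,W\rangle-M_{jj}-2r^2.$$

*Factorization.* The map $\Psi(x)=\bigoplus_{i\ge0}x^{\otimes i}/\sqrt{i!}$ satisfies $\langle\Psi(x),\Psi(y)\rangle=e^{\langle x,y\rangle}$. For $t\ge0$ define

$$\phi_j^{\pm}(t)=e^{-t\langle U_j,W\rangle+tr^2/2}\,\Psi\big(\pm\sqrt t\,(U_j-W)\big).$$

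Since $M_{jk}=\langle U_j-W,U_k-W\rangle+\langle U_j,W\rangle+\langle U_k,W\rangle-r^2$, we have

$$\langle\phi_j^+(t),\phi_k^-(t)\rangle=e^{-tM_{jk}},\qquad\|\phi_j^\pm(t)\|^2=e^{-tg_j}.$$

Let $\phi_j$ and $\phi_j'$ be the functions $\phi_j^+$ and $\phi_j^-$, viewed as vectors in the $L^2$ space over $[0,t_0]$. Then

$$\langle\phi_j,\phi'_k\rangle=\frac{1-e^{-t_0M_{jk}}}{M_{jk}},\qquad\|\phi_j\|^2=\|\phi'_j\|^2=\int_0^{t_0}e^{-tg_j}\,dt. \tag{A.1}$$

These $2p$ vectors span a finite-dimensional space. If all $g_j>0$, we may take $t_0=\infty$. This factorizes $1/M_{jk}$ with squared norms $1/g_j$.

*Choice of $W$.* For $\lambda>0$, let $w$ minimize $2w^\top Mw-\lambda\sum_kw_kM_{kk}$ over the probability simplex. Take $W=\sum_kw_kU_k$. Then $r^2=w^\top Mw\ge m$. Since $U_k^2\le U_k$, we also have $\sum_kw_kM_{kk}\le\mathbb EW\le r$. The derivative of the objective in the direction $e_j-w$ is nonnegative, so

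$$4\langle U_j,W\rangle-\lambda M_{jj}\ge4r^2-\lambda\sum_kw_kM_{kk}\ge4r^2-\lambda r.$$

Therefore

$$g_j\ge(\lambda-1)M_{jj}+2r^2-\lambda r\qquad\text{for all } j. \tag{A.2}$$

*The case $m>1/4$.* With $\lambda=1$, (A.2) gives $g_j\ge2m-\sqrt m>0$. With $\lambda=2\sqrt m$ it gives $g_j\ge(2\sqrt m-1)M_{jj}>0$. Both assertions follow.

*The case $m\le1/4$.* With $\lambda=1$ we get $g_j\ge-\eta$, where $\eta=\max_{r\ge\sqrt m}(r-2r^2)$. Thus $\eta=\sqrt m-2m$ if $m\ge1/16$, and $\eta=1/8$ otherwise. In both cases $b=b(m)=\eta/(2\eta+2m)$.

Choose $t_0=\log p/(2\eta+2m)$. The squared norms in (A.1) are at most $t_0e^{\eta t_0}\le m^{-1}p^b\log p$. The remainder $e^{-t_0M_{jk}}/M_{jk}$ is at most $m^{-1}p^{b-1/2}$. It is the inner product of the $j$th row of the remainder matrix, which has norm at most $m^{-1}p^b$, with $e_k$. After rescaling, both factors have squared norm at most $m^{-1}p^b$. Taking direct sums proves the lemma.

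For Remark 1, note that $M_{jk}\ge\mathbb E(U_j+U_k-1)>0$. The constant function $W=\delta$ gives $g_j\ge(4\delta-1)\mathbb EU_j-2\delta^2\ge\delta(2\delta-1)$. ∎

### A.2 A random design

Let $\delta,\varepsilon\in(0,1)$ and $p\ge2$. Put $N=\lceil6\log p/(\varepsilon\delta)^2\rceil$, let $1\le d\le N$ be an integer, and set

$$\rho=\frac{1-\delta}\delta,\qquad L=\Big(\frac{2eN}{(1-\delta)d}\Big)^d.$$

Let $x_{jl}$, for $j\le p$ and $l\le N$, be independent Bernoulli$(\delta)$ variables. The design is $S_l=\{j:x_{jl}=1\}$, so that $M_{jk}=N^{-1}\sum_lx_{jl}x_{kl}$. Throughout, $J$ ranges over the subsets of $\{1,\dots,N\}$ with $|J|\le d$. Define $\chi_J\in\mathbb R^p$ by

$$(\chi_J)_j=\frac1{\sqrt p}\prod_{l\in J}\xi_{jl},\qquad\xi_{jl}=\frac{x_{jl}-\delta}{\sqrt{\delta(1-\delta)}}.$$

In particular $\chi_\emptyset=v=p^{-1/2}(1,\dots,1)^\top$.

**Lemma A.1.** *With probability at least $1-\zeta$, where*

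$$\zeta=\frac2p+\frac L{\varepsilon p}+(N+1)L\exp\Big(-\frac{\varepsilon^2(1-\delta)p}{3L}\Big),$$

*the following statements hold:*

a) *$M_{jk}\ge(1-\varepsilon)\delta^2$ and $M_{jj}\le(1+\varepsilon)\delta$ for all $j,k$;*

b) *$\|\sum_J\chi_J\chi_J^\top\|\le1+\varepsilon$;*

c) *$\|(\sum_{J\ni l}\chi_J\chi_J^\top)_{S_l}\|\le(1+\varepsilon)(1-\delta)$ for all $l$;*

d) *$\sum_{J\ne\emptyset}(v^\top\chi_J)^2\le\varepsilon$.*

*Proof.* By the scalar Chernoff bounds, the first inequality in a) fails for a given pair $j\ne k$ with probability at most $e^{-\varepsilon^2\delta^2N/2}\le p^{-3}$. The second fails for a given $j$ with probability at most $e^{-\varepsilon^2\delta N/3}\le p^{-2}$. Since $M_{jj}\ge M_{jk}$, statement a) fails with probability at most $2/p$.

Let $z_j=((\chi_J)_j)_J\in\mathbb R^D$, where $D\le(eN/d)^d\le L$ is the number of sets $J$. These vectors are independent and $\mathbb Ez_jz_j^\top=I/p$. On the event $E_j=\{M_{jj}\le(1+\varepsilon)\delta\}$, which depends only on $(x_{jl})_l$,

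$$\sum_l\xi_{jl}^2\le2\delta N\rho+N/\rho\le\frac{2N}{1-\delta}=:\sigma.$$

As $\sigma\ge d$, it follows that on $E_j$

$$p\|z_j\|_2^2\le\sum_{k\le d}\frac{\sigma^k}{k!}\le\Big(\frac{e\sigma}d\Big)^d=L.$$

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. If $Z_j$ are independent positive semidefinite $D\times D$ matrices with $\|Z_j\|\le R$ and $\|\sum_j\mathbb EZ_j\|\le\nu$, then

$$\mathbb P\Big(\Big\|\sum_jZ_j\Big\|>(1+\varepsilon)\nu\Big)\le De^{-\varepsilon^2\nu/(3R)}.$$

Apply it to $Z_j=1_{E_j}z_jz_j^\top$ with $R=L/p$ and $\nu=1$. When a) holds, all $E_j$ occur and $\|\sum_jZ_j\|=\|\sum_J\chi_J\chi_J^\top\|$. This gives b).

For c), replace $z_j$ by $x_{jl}$ times its subvector indexed by $J\ni l$. The second moment matrix is now $\mathbb E[x_{jl}\xi_{jl}^2]\,I/p=(1-\delta)I/p$. The same argument applies with $\nu=1-\delta$.

Finally, $\mathbb E(v^\top\chi_J)^2=1/p$ for $J\ne\emptyset$. By Markov's inequality, d) fails with probability at most $L/(\varepsilon p)$. ∎

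We now construct the hidden matrices. Given $h_1\ge\dots\ge h_d>0$, put $f_k=(-1)^k\sum_{i=1}^{d-k}\rho^ih_{k+i}$ for $0\le k\le d$, and

$$A=\sum_Jf_{|J|}\,\chi_J\chi_J^\top,\qquad B_l=\sum_{J\ni l}(-1)^{|J|-1}h_{|J|}\,\chi_J\chi_J^\top. \tag{A.3}$$

**Lemma A.2.** *We have $A_{S_l}=(B_l)_{S_l}$ for all $l$. On the event of Lemma A.1,*

$$(1-\varepsilon)f_0\le v^\top Av\le\|A\|\le(1+\varepsilon)f_0,\qquad f_0=\sum_{k=1}^d\rho^kh_k. \tag{A.4}$$

*Proof.* For $j\in S_l$ we have $\xi_{jl}=\sqrt\rho$. Hence $\chi_J$ agrees on $S_l$ with $\rho^{-1/2}\chi_{J\cup\{l\}}$ whenever $l\notin J$ and $|J|<d$. Since $f_d=0$, this gives

$$A_{S_l}=\sum_{J\ni l}\big(f_{|J|}+f_{|J|-1}/\rho\big)(\chi_J\chi_J^\top)_{S_l}.$$

By definition, $f_k+f_{k-1}/\rho=(-1)^{k-1}h_k$. This proves the identity.

As $h_k$ is nonincreasing, $|f_k|\le f_0$ for all $k$. The upper bound in (A.4) now follows from b), and the lower bound from d). ∎

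### A.3 Proof of Theorem 3.1

Take a factorization from Lemma 3.1. Let $\alpha_i,\alpha_i'\in\mathbb R^p$ collect the $i$th coordinates of the vectors $\phi_j$ and $\phi_j'$, respectively. For unit vectors $u,w$,

$$u^\top(A\div M)w=\sum_i(u\odot\alpha_i)^\top A\,(w\odot\alpha'_i).$$

We have $\sum_i\|u\odot\alpha_i\|_2^2=\sum_ju_j^2\|\phi_j\|^2\le\Gamma_p(m)$, and likewise for $w$. The Cauchy–Schwarz inequality gives the first bound.

For the second bound, use the second factorization and apply the last display to $A\odot M=\mathbb E[A\odot UU^\top]$. This yields

$$u^\top Aw=\mathbb E\sum_i(u\odot\alpha_i\odot U)^\top A\,(w\odot\alpha_i'\odot U).$$

The vectors on the right are supported on $\{j:U_j\ne0\}$. Moreover,

$$\mathbb E\sum_i\|u\odot\alpha_i\odot U\|_2^2=\sum_ju_j^2M_{jj}\|\phi_j\|^2\le\frac1{2\sqrt m-1},$$

and likewise for $w$. The Cauchy–Schwarz inequality again concludes.

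To prove sharpness, fix $\delta\in(\sqrt m,1)$ and $d$, and put $\varepsilon=1-m/\delta^2$. As $p\to\infty$, we have $L=O((\log p)^d)$ and hence $\zeta\to0$. So a design as in Lemma A.1 exists, and it belongs to $\mathcal Q_p(m)$.

Take $h_k=1$ in (A.3). Lemma A.2 and c) give $\|A_{S_l}\|\le(1+\varepsilon)(1-\delta)$. From $u^\top(A\odot M)u=\mathbb E(u\odot U)^\top A(u\odot U)$ and a), we get $\|A\odot M\|\le(1+\varepsilon)\delta\max_l\|A_{S_l}\|$. Therefore

$$(1+\varepsilon)\delta\,\frac{\|A\|}{\|A\odot M\|}\ge\frac{\|A\|}{\max_l\|A_{S_l}\|}\ge\frac{1-\varepsilon}{(1+\varepsilon)(1-\delta)}\sum_{k=1}^d\rho^k.$$

Here $\sum_{k\ge1}\rho^k=(1-\delta)/(2\delta-1)$. Letting $d\to\infty$ and then $\delta\downarrow\sqrt m$, the right-hand side tends to $1/(2\sqrt m-1)$. Since $A=(A\odot M)\div M$, both constants are best possible.

The classes $\mathcal Q_p(m)$ grow as $m$ decreases, and both constants diverge as $m\downarrow1/4$. This proves the last assertion. ∎

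### A.4 Proof of Theorem 3.2

Take $h_k=1/k$ in (A.3), and work on the event of Lemma A.1 with $\varepsilon\le1/2$. For $\tau\in[-1,1]^N$,

$$\sum_l\tau_lB_l=\sum_{J\ne\emptyset}(-1)^{|J|-1}\Big(\frac1{|J|}\sum_{l\in J}\tau_l\Big)\chi_J\chi_J^\top.$$

All coefficients lie in $[-1,1]$, so by b) the norm is at most $2$. Now halve $A$ and all $B_l$. Then i) and ii) hold, and (A.4) gives $v^\top Av\ge\|A\|/3$ and $v^\top Av\ge f_0/4$.

It remains to choose $\delta$, $\varepsilon\le1/2$ and $d$ so that, as $p\to\infty$,

$$(1-\varepsilon)\delta^2\ge m,\qquad\zeta\to0,\qquad f_0=\sum_{k=1}^d\frac{\rho^k}k\ge cK_p(m).$$

*The case $m>1/4$.* Here $\sum_{k\ge1}\rho^k/k=\log(\delta/(2\delta-1))$ for $\delta>1/2$. Choose $\delta>\sqrt m$ close to $\sqrt m$, put $\varepsilon=1-m/\delta^2$, and fix $d$ with $f_0\ge K_p(m)/2$. As before, $\zeta\to0$.

*The case $m=1/4$.* Take $d=\lfloor\sqrt{\log p}\rfloor$, $\varepsilon=1/d$ and $\delta=(1+\varepsilon)/2$. Then $(1-\varepsilon)\delta^2=(1+\varepsilon-\varepsilon^2-\varepsilon^3)/4\ge1/4$. We have $N=O(\log^2p)$ and $L=p^{o(1)}$, so $\zeta\to0$. Since $\rho<1$ and $\rho^d\to e^{-2}$, we get $f_0\ge\rho^d\log d\ge c\log\log p$.

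*The case $m<1/4$.* Put

$$\varepsilon=\frac12-\sqrt m,\quad\delta=\sqrt{\frac m{1-\varepsilon}},\quad\ell=\log\frac{12e}{\varepsilon^2\delta^2(1-\delta)},\quad a(m)=\frac{\log((1-\delta)/\delta)}{\ell+3\log\ell}. \tag{A.5}$$

A direct computation gives

$$\frac14-\delta^2=\frac{\varepsilon(1+4\sqrt m)}{4(1-\varepsilon)}>0.$$

Hence $\rho>1$ and $a(m)>0$.

Let $\omega=1/(\ell+2\log\ell)$ and $d=\lfloor\omega\log p\rfloor$. Then $2eN/((1-\delta)d)\to e^\ell/\omega$, so

$$\frac{\log L}{\log p}\to\frac{\ell+\log(\ell+2\log\ell)}{\ell+2\log\ell}<1.$$

The inequality holds because $\ell>3$, and hence $\ell+2\log\ell<\ell^2$. Thus $\zeta\to0$. Since $\omega\log\rho>a(m)$, for large $p$ we also have

$$f_0\ge\rho^d/d=p^{\omega\log\rho-o(1)}\ge p^{a(m)}.$$

Finally, we check the properties of $a(m)$ stated in Section 2. As $m\downarrow0$, we have $\log\rho\sim\frac12\log(1/m)$ and $\ell\sim\log(1/m)$. As $m\uparrow1/4$, we have $\log\rho\asymp\varepsilon\asymp1/4-m$ and $\ell\asymp\log(1/\varepsilon)$. ∎

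### A.5 Proof of Lemma 3.2

Let $\hat u$ attain $\hat\Lambda$, with $\hat u^\top u_1\ge0$, and put $y=\|\hat u-u_1\|_2$. Then

$$\hat u^\top\Sigma_0\hat u\le\Lambda_1-\tfrac12\big(1-(\hat u^\top u_1)^2\big)\le\Lambda_1-y^2/4.$$

Since $u_1$ is feasible,

$$0\le\hat\Lambda-u_1^\top\tilde\Sigma u_1\le-\frac{y^2}4+(\hat u-u_1)^\top\Delta(\hat u+u_1)\le-\frac{y^2}4+2y\|\Delta\|_{(2s)}\le4\|\Delta\|_{(2s)}^2.$$

For the second bound, let $H=\hat F-u_1u_1^\top$ and let $S$ be the support of $u_1$. As $\|\hat F\|_F\le1$,

$$\mathcal E:=-\operatorname{trace}(\Sigma_0H)\ge\tfrac12(1-u_1^\top\hat Fu_1)\ge\tfrac14\|H\|_F^2.$$

Optimality of $\hat F$ gives $\operatorname{trace}(\tilde\Sigma H)\ge\mu(\|H\|_1-2\|H_S\|_1)$. Together with $|\operatorname{trace}(\Delta H)|\le\mu\|H\|_1/2$, this yields

$$\mathcal E+\tfrac\mu2\|H\|_1\le2\mu\|H_S\|_1\le2\mu s\|H\|_F.$$

Hence $\|H\|_F\le8\mu s$, and $|\operatorname{trace}(\tilde\Sigma H)|\le\mathcal E+\frac\mu2\|H\|_1\le16\mu^2s^2$. ∎

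### A.6 Proofs of the results in Subsection 4.1

*Proof of Lemma 4.1.* Conditioning on $U$ and using $\|w\odot U\|_2\le\|w\|_2$, we get $\|w^\top Y\|_{\psi_2}\le3\|w\|_2$ for all $w$. Apply Lemma 3.1 to the coordinates in the support of $v$. In the notation of Section A.3,

$$Z:=v^\top(YY^\top\div M)v=\sum_i\big((v\odot\alpha_i)^\top Y\big)\big((v\odot\alpha'_i)^\top Y\big).$$

The $\psi_1$ norm of a product is at most the product of the $\psi_2$ norms. Since $\Gamma_s(m)$ is nondecreasing in $s$,

$$\|Z\|_{\psi_1}\le9\sum_i\|v\odot\alpha_i\|_2\|v\odot\alpha'_i\|_2\le9\,\Gamma_s(m).$$

The variable $v^\top\Delta v$ is an average of $n$ independent copies of $Z-\mathbb EZ$. The first claim is therefore Bernstein's inequality (Vershynin, 2018, Section 2.8).

For the second, choose for each $S$ with $|S|=\min(s,p)$ a $1/4$-net of the unit sphere of $\mathbb R^S$ with at most $9^s$ points. Then $\|\Delta_S\|$ is at most twice the maximum of $|v^\top\Delta v|$ over the net. A union bound over at most $(9p)^s$ vectors concludes. ∎

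*Proof of Lemma 4.2.* Let $g(x)=\cos(\pi x/2)1_{\{|x|\le1\}}$. Let $\tau_1,\dots,\tau_N$ be independent with density $g^2$, and put $\Sigma(\tau)=\Sigma_*+\frac14\sum_k\tau_kB_k$. Define the laws by

$$P_0:\ X\mid\tau\sim\mathcal N\big(0,\Sigma(\tau)\big),\qquad P_1:\ X\mid\tau\sim\mathcal N\big(0,\Sigma(\tau)+tA/4\big).$$

The vector $\tau$ is drawn afresh for every observation.

By ii) and $t\|A\|\le1$, all conditional covariance matrices lie between $I/2$ and $5I/2$. For a unit vector $w$ we get $\mathbb E\exp((w^\top X)^2/9)\le(1-5/9)^{-1/2}<2$. Hence $P_0,P_1\in\mathcal P_p$. Their covariance matrices are as stated, because $\mathbb E\tau=0$.

One observation is a function of $(l,X_{S_l})$, where $l$ is the uniformly chosen index. By i),

$$\big(\Sigma(\tau)+tA/4\big)_{S_l}=\Sigma(\tau+te_l)_{S_l}.$$

So the two laws of $(l,X_{S_l})$ are the images of the laws of $(l,\tau)$ and $(l,\tau+te_l)$ under the same Markov kernel. This kernel keeps $l$ and, given the second argument $\tau'$, draws from $\mathcal N(0,\Sigma(\tau')_{S_l})$. The last display shows that it is well defined on both supports.

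By the data processing inequality, the squared Hellinger distance $\int(\sqrt{d\nu_0}-\sqrt{d\nu_1})^2$ between the laws $\nu_0,\nu_1$ of one observation is at most

$$\int\big(g(x-t)-g(x)\big)^2dx\le t^2\int g'(x)^2dx=\frac{\pi^2t^2}4.$$

For $n$ observations it is at most $n\pi^2t^2/4\le1/4$. The total variation distance is at most the Hellinger distance, hence at most $1/2$.

For the last claim, integrate $|\hat\theta-\theta(P_0)|+|\hat\theta-\theta(P_1)|\ge|\theta(P_0)-\theta(P_1)|$ against the minimum of the two laws of the sample. This measure has mass at least $1/2$. ∎

*Proof of Theorem 4.1.* Integrating the tail bound of Lemma 4.1 with $s=p$ gives the upper bound. For the lower bound, apply Lemma 4.2 with $\Sigma_*=I$ to the design of Theorem 3.2. By iii), the two values of $v^\top\Sigma_0v$ differ by

$$\frac t4\,v^\top Av\ge\frac14\min\Big\{\frac13,\frac{cK_p(m)}{\pi\sqrt n}\Big\}.$$

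The last assertion follows because $K_p(m)\to\infty$ as $p\to\infty$ when $m\le1/4$. ∎

### A.7 Proof of Theorem 4.2

i) Lemma 4.1 and $\Gamma_{2s}(m)\le3\Gamma_s(m)$ give

$$\mathbb E|u_1^\top\Delta u_1|\le\frac{C\,\Gamma_s(m)}{\sqrt n},\qquad\mathbb E\|\Delta\|_{(2s)}^2\le\frac{C\,\Gamma_s(m)^2s\log(ep)}n.$$

Moreover, $\|Y_jY_k/M_{jk}\|_{\psi_1}\le9/m$. By Bernstein's inequality and a union bound, $\mu\ge2\|\Delta\|_\infty$ with probability at least $1-1/p$. Both claims now follow from Lemmas 3.2 and 4.1.

ii) Use the design of Theorem 3.2 on the coordinates $2,\dots,s$, and let all other coordinates always be observed. This design belongs to $\mathcal Q_p(m)$. Extend $A$ and the $B_l$ by zeros, which preserves i) and ii).

Let $w$ be a unit eigenvector of $A$ for its largest eigenvalue $\kappa$. It is supported on $\{2,\dots,s\}$, and $\kappa\ge\max\{\|A\|/3,\,cK_{s-1}(m)\}$. Apply Lemma 4.2 with

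$$\Sigma_*=I+\tfrac12(e_1+w)(e_1+w)^\top.$$

Both covariance matrices leave the plane spanned by $e_1$ and $w$ invariant, and they act on it as

$$\begin{pmatrix}3/2&1/2\\1/2&3/2+y\end{pmatrix}.$$

Here $y=0$ under $P_0$. Under $P_1$ we have $y=t\kappa/4$, so that $c\min\{1,K_{s-1}(m)/\sqrt n\}\le y\le1/4$. On the orthogonal complement of the plane, all eigenvalues are at most $5/4$. Hence

$$\Lambda_1=\frac{3+y+\sqrt{1+y^2}}2,\qquad\Lambda_2\le\frac54,\qquad(\beta_1^0)^2=\frac{\Lambda_1}2\Big(1-\frac y{\sqrt{1+y^2}}\Big).$$

The leading eigenvector lies in the plane, so $P_0,P_1\in\mathcal P_{p,s}$.

Under $P_0$ we have $\Lambda_1=2$ and $|\beta^0_1|=1$. Under $P_1$ we have $\Lambda_1\ge2+y/2$ and

$$(\beta_1^0)^2\le(1+y/3)(1-5y/6)\le1-y/2.$$

Each parameter therefore changes by at least $y/4$, and Lemma 4.2 gives the risk bound.

Finally, consider an interval with coverage at least $0.9$ under both laws. Under $P_0$ it contains both parameter values with probability at least $1-0.1-0.1-1/2=0.3$. Its expected length is thus at least $0.3\,y/4$. ∎
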